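# Optimal Sampling and Variance in Zero-Sum Extensive Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Monte Carlo algorithms find approximate equilibria of extensive games from sampled utilities. Their guarantees charge for variance at every information set, and their sampling schemes are chosen by hand or for the worst case. We determine the best possible convergence rate, including its leading constant, for almost every two-player zero-sum extensive game. With $T$ evaluations of terminal utilities under Gaussian noise, the local minimax exploitability is $(\kappa+o(1))/\sqrt T$. The constant $\kappa$ depends on the utilities only through the distribution of play at equilibrium, and on the variances only along that play. For equal variances, we give $\kappa$ in closed form up to a logarithmic factor: the alternatives to each most likely action should be sampled in proportion to the $2/3$ power of how often they occur at equilibrium. Finally, we give a probing algorithm that attains this law, with a bound on the spread of its probes in place of the noise level, and that builds no model of the utilities.

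## Introduction

Counterfactual Regret Minimization (CFR) (Zinkevich et al. 2008) solves two-player zero-sum games of imperfect information. Its Monte Carlo variants (Lanctot et al. 2009) replace exact values with samples. Gibson et al. (2012) showed that any bounded, unbiased estimator will do, and bounded the regret in terms of its variance. They reduced variance with roll-outs, called probes, and used domain knowledge to sample the important parts of the tree more often. Their work leaves open which variances matter, which parts of the tree are important, and how much any estimator and sampling scheme could gain.

Later work reduced variance further with baselines (Schmid et al. 2019; Davis, Schmid, and Bowling 2020) and settled the worst case. With $S$ information set–action pairs, about $S/\epsilon^2$ sampled plays are necessary and sufficient for an $\epsilon$-equilibrium, up to depth and logarithmic factors (Bai et al. 2022; Fiegel et al. 2023).

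The closest results for individual games concern matrix games. Maiti, Jamieson, and Ratliff (2023) settle $2\times2$ games up to logarithmic factors and leave general matrices open. Maiti et al. (2024) treat pure equilibria. Ito et al. (2025) bound self-play pseudo-regret using the square roots of the equilibrium probabilities. That bound controls the exploitability of the expected output, which can be much smaller than the expected exploitability.

Our main contribution is the exact asymptotic rate for every extensive game whose equilibria all induce the same distribution of play. This condition holds for almost all utilities on any tree. The lower bound covers all adaptive algorithms, and a single algorithm attains it on all such games. We then give closed forms for the rate, a probing algorithm with a finite-sample guarantee on every game, and examples in which natural alternatives need polynomially more samples.

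## Background

We consider a finite two-player zero-sum extensive game with perfect recall and positive chance probabilities. The **terminal histories** form a set $Z$, and $u\in\mathbb R^Z$ gives player 1's utilities. A **pair** $j=(I,a)$ consists of an information set and one of its actions. There are $S$ pairs in total, and $Z_j$ is the set of terminal histories through $j$.

We write profiles in **sequence form** as $\sigma=(x,y)$. Thus $x(I)$ is the product of player 1's action probabilities leading to $I$, and $x(I,a)=x(I)\sigma(I,a)$. The probability of $z$ is $\pi^\sigma(z)$. For a pair of player $i$, the probability $\pi^\sigma(j)$ of $Z_j$ factors as $\pi_i^\sigma(j)\pi^\sigma_{-i}(I)$, where the second factor comes from chance and the opponent.

For $w\in\mathbb R^Z$, let $w(\sigma)=\sum_z\pi^\sigma(z)w(z)$ and $\|w\|=\max_z|w(z)|$. The **exploitability** of $\sigma$ under $w$ is
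$$e_w(\sigma)=\tfrac12\Big(\max_{x'}w(x',y)-\min_{y'}w(x,y')\Big).$$
It is convex and positively homogeneous in $w$, hence subadditive, and $0\le e_w\le\|w\|$. For a function $f$ that is affine in each strategy, let $\operatorname{val}(f)=\max_x\min_y f(x,y)$.

Player 1's **counterfactual value** for a pair is
$$v_w(\sigma,I,a)=\sum_{h\in I}\sum_{z\sqsupseteq ha}\pi^\sigma_{-1}(h)\,\pi^\sigma(ha,z)\,w(z),$$
where $\pi^\sigma(ha,z)$ is the probability of continuing from $ha$ to $z$. The usual telescoping argument behind CFR gives
$$w(x',y)-w(x,y)=\sum_{(I,a)}\big(x'(I,a)-x'(I)\sigma(I,a)\big)\,v_w(\sigma,I,a).\tag{1}$$

Suppose that each information set has a **default action** $a^\circ(I)$. Let $x^\circ$ always play the default, let $J_i$ contain player $i$'s non-default pairs, and put $J=J_1\cup J_2$. Then (1) becomes
$$w(x,y)=w(x^\circ,y)+\sum_{j\in J_1}x(j)\,r_j(w,y),\tag{2}$$
where $r_{(I,a)}(w,y)=v_w((x^\circ,y),I,a)-v_w((x^\circ,y),I,a^\circ(I))$. Both identities have counterparts for player 2.

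Let $\mathcal E_u$ be the set of equilibria. We use **Hoffman's bound** (Hoffman 1952): for fixed $u$, every profile $\sigma$ is within distance $O(e_u(\sigma))$ of $\mathcal E_u$. We call $u$ **regular** if all its equilibria induce the same distribution $\pi^*$ on $Z$. They may still differ off the path of play.

**Lemma 1.** *(i) On every game tree, Lebesgue-almost every $u$ is regular. (ii) Fix any $u$. If $f$ is affine in each strategy and $|f|\le\eta$, then*
$$\min_{\mathcal E_u}f-O(\eta^2)\le\operatorname{val}(u+f)-\operatorname{val}(u)\le\max_{\mathcal E_u}f+O(\eta^2).$$

Part (ii) is a form of the marginal value theorem of Mills (1956). Both parts are proved in Appendix A.

## Optimal Sampling

Our point of departure is the following bound.

**Theorem 1** (Gibson et al. 2012, Theorem 2). *Run regret matching for $n$ iterations on unbiased estimates of the counterfactual values. Suppose that the estimates at each information set differ by at most $\hat\Delta_i$, and that the error in every estimated regret has variance at most $\mathbf{Var}$. If player $i$ has $|\mathcal I_i|$ information sets with at most $|A_i|$ actions each, then with probability at least $1-p$ the average regret is at most $(\hat\Delta_i+\sqrt{\mathbf{Var}/p})\,|\mathcal I_i|\sqrt{|A_i|/n}$.*

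To compare all estimators and sampling schemes, we use the following model. An algorithm knows the tree and the chance probabilities. It may **evaluate** any terminal history $z$, and it then observes $u(z)$ plus independent, mean-zero noise. Such noise arises when $z$ stands for many card deals in an abstraction, or for a simulation beyond a depth limit. In this section the noise is Gaussian with known standard deviation $s(z)>0$.

The algorithm chooses evaluations adaptively, halts almost surely, and outputs a profile $\hat\sigma$. Since an algorithm could have an equilibrium of $u$ built in, we judge it on a shrinking neighborhood, as in local asymptotic minimax theory (Hájek 1972):
$$U_T=\{u':\|u'-u\|\le T^{-1/3}\},\qquad \operatorname{Risk}_T(u)=\sup_{u'\in U_T}\mathbf E_{u'}\big[e_{u'}(\hat\sigma)\big].$$
It has **budget** $T$ if it makes at most $T$ evaluations in expectation under every $u'\in U_T$.

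For $q\in(0,\infty)^Z$, let $\xi_q$ have independent coordinates $\xi_q(z)\sim N(0,s(z)^2/q(z))$. Define
$$\Phi(\sigma,q)=\inf_{b\in\mathbb R^Z}\mathbf E\big[e_{\xi_q+b}(\sigma)\big],\qquad \kappa(\sigma)=\inf_{\sum_zq(z)=1}\Phi(\sigma,q).$$
Here $q$ is a sampling scheme and $b$ is a deliberate bias. The quantity $\kappa(\sigma)$ is the exploitability of $\sigma$ in a game made of estimation error, under the best choice of both.

**Theorem 2.** *Let $u$ be regular. Then $\kappa(\sigma)$ has the same value $\kappa$ at all equilibria, and:*

*(i) every algorithm with budget $T$ has $\liminf_{T\to\infty}\sqrt T\operatorname{Risk}_T(u)\ge\kappa$;*

*(ii) one algorithm with budget $T$, which does not depend on $u$, has $\lim_{T\to\infty}\sqrt T\operatorname{Risk}_T(u)=\kappa$.*

The proof is in Appendix A. The optimal algorithm chooses $q$ and $b$ from a short pilot run, samples according to $q$, and solves the estimated game after shifting it by about $-b/\sqrt T$. For games that are not regular, part (i) holds with $\min_{\mathcal E_u}\kappa(\sigma)$.

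We next make $\kappa$ explicit. Let $\sigma^*$ be an equilibrium and define
$$\omega_j=(1-\sigma^*(j))\sum_{z\in Z_j}\pi^*(z)s(z),\qquad K_s=\Big(\sum_j\omega_j^{2/3}\Big)^{3/2}.$$
Taking a most likely action of $\sigma^*$ as the default at each information set, also define
$$K=\Big(\sum_{j\in J}\pi^*(j)^{2/3}\Big)^{3/2},\qquad \tilde K=\Big(\sum_{j\in J}\big(\pi^*(j)\sqrt{\ln(e/\pi^*(j))}\big)^{2/3}\Big)^{3/2}.$$
Terms with $\pi^*(j)=0$ are omitted.

**Theorem 3.** *Let $u$ be regular. If equilibrium play involves no mixing by the players, then $\kappa=0$. Otherwise the following hold.*

*(i) Suppose that each player acts at most $d$ times in any history, and let $\Lambda=\max_{j:\omega_j>0}\ln\frac{e}{\pi^*(j)(1-\sigma^*(j))}$. Then*
$$\frac{K_s}{17\,d^{3/2}}\le\kappa\le\sqrt{3\Lambda}\,K_s.$$

*(ii) If $s(z)=s$ for all $z$, then, whatever the depth,*
$$\frac{sK}{400}\le\kappa\le\sqrt3\,s\tilde K\le sK\sqrt{3\ln(eS^{3/2}/K)}.$$
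*Moreover, $K^2=O(S^*)$, where $S^*$ counts the pairs $j\in J$ with $\pi^*(j)>0$.*

The proof is in Appendix B. The weight $\omega_j$ measures the importance of an action. It vanishes off the equilibrium path and at pure decisions, however large the variance there. The upper bound in (i) comes from giving pair $j$ a share of the samples proportional to $\omega_j^{2/3}$. In (ii), $K^2$ replaces the game size $S$ of the worst-case bounds. It can stay bounded as the game grows, even when the equilibrium uses every action.

## A New Probing Algorithm

The algorithm of Theorem 2 evaluates and stores every terminal utility, which sampling methods are meant to avoid. We now give an algorithm that keeps $O(S)$ numbers between iterations and whose guarantee does not involve $|Z|$.

The noise in this section need not be Gaussian or bounded, and it may be absent. We assume only known bounds $\Delta_I>0$ with the following property. The observed utilities of two independent roll-outs from any one history in $I$, under any strategies, differ by at most $\Delta_I$ in root mean square. If observations are bounded, their range will do.

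The algorithm estimates each regret $r_j$ in (2) with two probes from the same history. To compute a strategy for one player, it pays the other player, the **exploiter**, a bonus for non-default actions. The first player then defends more heavily against actions whose values are poorly known, which costs little when those actions are rare at equilibrium.

Each $j=(I,a)\in J$ has three parameters: an expected number of attempts $m_j>0$, a bonus $\beta_j>0$, and a confidence level $L_j\ge1$. Put
$$\rho=\max_z\sum_{j\in J:\,z\in Z_j}\beta_j,\qquad V_j=(\Delta_I+\rho)^2,\qquad \theta_j=\frac{\beta_j}{3V_j},\qquad c_j=\frac1{m_j\theta_j}.$$
Fix an integer $n\ge\max_j\max\{2m_j,8L_j\}$. A sequence-form strategy of player $k$ is determined by its coordinates $p=(p_j)_{j\in J_k}$. For a positive vector $p'$, let $\operatorname{Project}(p')$ be the strategy $p$ minimizing
$$D(p,p')=\sum_{j\in J_k}c_j\big(p_j\ln(p_j/p'_j)-p_j+p'_j\big).$$

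**Algorithm 1** Probing with bonuses

```
 1: function Run(exploiter i):
 2:   At each z, add β_j to i's utility and subtract it from the
        opponent's, for every j in J_i with z in Z_j
 3:   For each player k:  p ← Project((exp(−L_j)) for j in J_k)
 4:   for t = 1, ..., n do
 5:     σ^t ← the current profile
 6:     for each player k and each j = (I,a) in J_k do
 7:       G_j ← 1;   λ_j ← 8 L_j / n if k = i, and 0 otherwise
 8:       with probability m_j / n do
 9:         Simulate from the root; k plays to reach I, opponent uses σ^t
10:         if a history h in I is reached then
11:           Probe from ha and from ha°(I); k plays default actions,
                opponent uses σ^t
12:           δ ← k's modified utility in the first minus the second
13:           G_j ← (1 + θ_j δ + (θ_j δ)²/2) · exp(−θ_j² V_j)
14:     For each player k:  p ← Project((p_j (G_j + λ_j)) for j in J_k)
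15:   return the sequence-form average of σ^1, ..., σ^n
16:
17: Output player 1's strategy from Run(2) and player 2's from Run(1)
```

Only line 11 makes evaluations. Several ingredients are borrowed. The probes come from Gibson et al. (2012), line 13 uses the influence function of Catoni (2012), and line 14 is multi-scale mirror descent (Bubeck et al. 2017; Chen, Luo, and Wei 2021). Solving a deliberately perturbed game also appears in Cui and Du (2022) and in the $2\times2$ algorithm of Maiti, Jamieson, and Ratliff (2023).

Define
$$B(\sigma)=\sum_{i}\sum_{j\in J_i}\big(\beta_j\pi^\sigma(j)+8L_jc_j\pi_i^\sigma(j)\big),\qquad R=2\sum_{j\in J}c_je^{-L_j}.$$

**Theorem 4.** *For every game and every choice of parameters, the output of Algorithm 1 satisfies*
$$\mathbf E[e_u(\hat\sigma)]\le\tfrac12\big(\operatorname{val}(u+B)-\operatorname{val}(u-B)\big)+R.$$
*The profile $\bar\sigma$ returned by either run has $\mathbf E[e_u(\bar\sigma)]\le\frac12(\max_\sigma B(\sigma)+R)$. That run makes $2\sum_i\sum_{(I,a)\in J_i}m_{(I,a)}\mathbf E[\pi^{\bar\sigma}_{-i}(I)]$ evaluations in expectation.*

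Bounding $B$ by its maximum recovers the worst-case rate.

**Corollary 1.** *Let $\Delta=\max_I\Delta_I$, $\ell=1+\log_2S$, and $T\ge4S\ell^3$. With parameters that depend only on the tree, the bounds $\Delta_I$, and $T$, Algorithm 1 makes at most $T$ evaluations in expectation and has $\mathbf E[e_u(\hat\sigma)]=O(\Delta\sqrt{S\ell^3/T})$.*

By Lemma 1(ii), however, a small bonus matters to first order only through its value at equilibrium. A pilot run can therefore tune the parameters to equilibrium play.

**Theorem 5.** *Tune Algorithm 1 by a pilot run as specified in Appendix C. For every regular $u$ such that the bounds $\Delta_I$ hold on $U_T$, it has budget $T$ for all large $T$, and*
$$\limsup_{T\to\infty}\sqrt T\operatorname{Risk}_T(u)\le23\Big(\sum_{j=(I,a)\in J}\big(\Delta_I\,\pi^*(j)\sqrt{\ln(e/\pi^*(j))}\big)^{2/3}\Big)^{3/2}\le23\,\Delta\tilde K,$$
*where $J$ is defined by the most likely equilibrium actions.*

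All three results are proved in Appendix C. Suppose that the noise is Gaussian with standard deviation $s$ and that the utilities have a known range $O(s)$. Then $\Delta=O(s)$. By Theorems 2 and 3, Algorithm 1 is within a factor $O\big(\sqrt{\ln(eS^{3/2}/K)}\big)$ of every other algorithm, on each regular game with $K>0$.

## Examples

Two $k\times k$ matrix games with $s=1$ show that both the bias and the exponent $2/3$ matter. Each has a positive diagonal and zeros elsewhere. In the unique equilibrium of such a game, both players choose action $a$ with probability proportional to the reciprocal of the $a$th diagonal entry.

**Proposition 1.** *(i) For the diagonal $(2^{a-k})_{a=1}^k$, we have $\kappa=O(1)$. Sampling by any fixed scheme $q$ and exactly solving the unbiased estimate of the game gives $\liminf\sqrt T\,\mathbf E[e_u(\hat\sigma)]\ge\sqrt k/6$. The uniform scheme has $\Phi(\sigma^*,q)=\Omega(\sqrt k)$.*

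*(ii) For the diagonal $(k^{-3/2},1,\dots,1)$, we have $\kappa=O(\sqrt{\ln k})$, while sampling from equilibrium play has $\Phi(\sigma^*,\pi^*)=\Omega(k^{1/4})$.*

The proof is in Appendix B. In the first game, solving the unbiased estimate needs $\Omega(S)$ times as many samples as the optimal algorithm.

## Conclusion

For almost every zero-sum extensive game, we have found the exact leading term of the best exploitability attainable from noisy evaluations. It is governed by the mixed decisions that occur in equilibrium play and by the variances beneath them. Probing with bonuses attains the corresponding $2/3$ law without a model of the utilities.

The results have three limits. The optimality statements are asymptotic, with lower-order terms that depend on the game, and the lower bound assumes Gaussian noise. We count evaluations, and make no claim about the time spent on projections or on simulations that miss their information set. Finally, games with many tied utilities need not be regular. Theorem 4 and our lower bound still apply to them, but the two need not match.

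## Appendix A

This appendix proves Lemma 1 and Theorem 2.

**Proof of Lemma 1.** (i) We use three standard facts (van den Dries 1998). A semialgebraic set of positive measure has nonempty interior. A semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic map on an open set is continuous on a dense open subset.

The non-regular utilities form a semialgebraic set. If it had positive measure, then on some open set there would be two continuous selections of equilibria with different distributions of play. For a continuous selection $(x_u,y_u)$, the equilibrium inequalities give
$$w(x_u,y_{u+w})\le\operatorname{val}(u+w)-\operatorname{val}(u)\le w(x_{u+w},y_u).$$
Hence $\operatorname{val}$ is differentiable at $u$ with gradient $\pi^{(x_u,y_u)}$. The two distributions therefore agree, a contradiction.

(ii) Let $(x,y)$ be a saddle point of $u+f$. Then $e_u(x,y)\le\eta$, so it is within $O(\eta)$ of some $(x^*,y^*)\in\mathcal E_u$. By equivalence of norms in finite dimension, $f$ is $O(\eta)$-Lipschitz. Thus
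$$\operatorname{val}(u+f)\le u(x,y^*)+f(x,y^*)\le\operatorname{val}(u)+f(x^*,y^*)+O(\eta^2).$$
The lower bound is symmetric. ∎

Homogeneity gives $\Phi(\sigma,cq)=\Phi(\sigma,q)/\sqrt c$. Decreasing $q$ adds independent noise, so by Jensen's inequality $\Phi$ is nonincreasing in $q$.

The next lemma expresses $\Phi$ through opponents who see the estimation error but must play $\sigma$ on average. Such maximal correlations were studied by Fernique (1976). For a single decision, the duality is familiar from discrete choice (Galichon and Salanié 2022).

**Lemma 2.** *Let $\sigma=(x,y)$ and $\xi=\xi_q$. Then*
$$2\Phi(\sigma,q)=\max\ \mathbf E\big[\xi(X,y)-\xi(x,Y)\big],$$
*where the maximum is over strategies $X,Y$ that are measurable functions of $\xi$ with $\mathbf EX=x$ and $\mathbf EY=y$.*

**Proof.** For such $X,Y$ and any $b$, we have $2\mathbf E[e_{\xi+b}(\sigma)]\ge\mathbf E[(\xi+b)(X,y)-(\xi+b)(x,Y)]$. The terms in $b$ cancel, which proves one direction.

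For the other, drop the constraints on the means and let $\mathcal C$ be the set of all resulting points
$$(\nu,c)=\big(\mathbf E[\pi^{(X,y)}-\pi^{(x,Y)}],\ \mathbf E[\xi(X,y)-\xi(x,Y)]\big).$$
This set is convex and compact, being a weakly continuous affine image of a bounded, closed, convex subset of $L^2$. By the minimax theorem,
$$2\Phi(\sigma,q)=\inf_b\max_{\mathcal C}\,(c+\langle b,\nu\rangle)=\max\{c:(0,c)\in\mathcal C\}.$$

Take maximizers $X,Y$, with means $\bar x,\bar y$. Then $\pi^{(\bar x,y)}=\pi^{(x,\bar y)}$. This common distribution follows $x$ at player 1's histories and $y$ at player 2's, so it equals $\pi^\sigma$. Consequently $\bar x(I,a)=x(I,a)$ whenever $\pi^\sigma_{-1}(I)>0$.

The remaining information sets of player 1 are closed under taking descendants. At these, replace the action probabilities of $X$ by those of $\sigma$. This leaves $\pi^{(X,y)}$ unchanged and gives $\mathbf EX=x$. Treat $Y$ in the same way. ∎

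**Lemma 3.** *(i) The function $\kappa(\sigma)$ is lower semicontinuous. (ii) Let $u$ be regular, $\sigma^*\in\mathcal E_u$, and $\alpha>0$. There are a positive distribution $q$ and a vector $b$ with*
$$\mathbf E\Big[\max_{\sigma\in\mathcal E_u}e_{\xi_q+b}(\sigma)\Big]\le\kappa(\sigma^*)+\alpha.$$
*In particular, $\kappa(\sigma)$ is constant on $\mathcal E_u$.*

**Proof.** (i) Let $\sigma_k=(x_k,y_k)\to\sigma=(x,y)$, and choose distributions $q_k$ with $\Phi(\sigma_k,q_k)\le\kappa(\sigma_k)+1/k$. Pass to a subsequence along which $\kappa(\sigma_k)$ tends to its lower limit and $q_k\to q$. Fix $\alpha\in(0,1)$ and put $q'(z)=q(z)+\alpha$. Let $X,Y$ be optimal in Lemma 2 for $(\sigma,q')$.

For large $k$ we have $q_k\le q'$ and $x_k\ge(1-\alpha)x$ coordinatewise. Hence $x_k+(1-\alpha)(X-x)$ is a random strategy with mean $x_k$, and likewise for player 2. Lemma 2 gives
$$2\Phi(\sigma_k,q_k)\ge2\Phi(\sigma_k,q')\ge(1-\alpha)\,\mathbf E\big[\xi_{q'}(X,y_k)-\xi_{q'}(x_k,Y)\big].$$
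The right side tends to $2(1-\alpha)\Phi(\sigma,q')\ge2(1-\alpha)\kappa(\sigma)/\sqrt{1+\alpha|Z|}$. Let $\alpha\to0$.

(ii) Choose $q,b^0$ with $\mathbf E[e_{\xi+b^0}(\sigma^*)]\le\kappa(\sigma^*)+\alpha/2$, where $\xi=\xi_q$. Put $b=b^0$ on the support of $\pi^*$. Every other terminal history has a first action that leaves the histories of positive $\pi^*$-probability. Set $b(z)=-\Gamma$ if that action is player 1's, and $b(z)=\Gamma$ if it is player 2's.

Let $(x,y)\in\mathcal E_u$ and let $x'$ be pure. On the support, the action probabilities of $y$ are determined by $\pi^*$. Under $(x',y)$, therefore, only player 1 can make the first exit, and the law of play until that exit does not depend on $y$.

If $x'$ never exits, then $(\xi+b)(x',y)=(\xi+b^0)(x',y^*)$. Otherwise it exits with probability at least some $p>0$ that is common to the finitely many pure strategies, and $(\xi+b)(x',y)\le\|\xi\|+\|b^0\|-p\Gamma$. Together with the same argument for player 2, this gives
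$$\max_{\sigma\in\mathcal E_u}e_{\xi+b}(\sigma)\le e_{\xi+b^0}(\sigma^*)+\big(2\|\xi\|+2\|b^0\|-p\Gamma\big)^+.$$
The last term has expectation at most $\alpha/2$ for large $\Gamma$. ∎

**Proof of Theorem 2(i).** Consider a subsequence along which $\sqrt T\operatorname{Risk}_T(u)$ has a finite limit. Fix $\gamma>0$ and draw the true utilities independently as $u'(z)\sim N(u(z),s(z)^2/(\gamma T))$. The probability that $u'\notin U_T$ decays faster than any power of $T$, and $e_{u'}\le\|u'\|$. So
$$\mathbf E[e_{u'}(\hat\sigma)]\le\operatorname{Risk}_T(u)+o(T^{-1/2}).\tag{3}$$

Suppose that the algorithm halts after $n(z)$ evaluations of each $z$. Its choices depend on $u'$ only through its observations. Given the transcript, $u'$ is thus distributed as its posterior mean plus $\xi_{n+\gamma T}$. The posterior mean is one candidate for $b$ in the definition of $\Phi$. With $N=\sum_zn(z)+\gamma|Z|T$, we obtain
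$$\mathbf E[e_{u'}(\hat\sigma)\mid\text{transcript}]\ge\Phi(\hat\sigma,n+\gamma T)\ge\kappa(\hat\sigma)/\sqrt N.\tag{4}$$

By (3), $e_u(\hat\sigma)\le e_{u'}(\hat\sigma)+\|u-u'\|\to0$ in probability, so $\hat\sigma$ approaches $\mathcal E_u$. Fix $0\le\kappa'<\min_{\mathcal E_u}\kappa(\sigma)$; if there is no such number, there is nothing to prove. By Lemma 3(i) and compactness, the event $F=\{u'\in U_T,\ \kappa(\hat\sigma)\ge\kappa'\}$ has probability tending to 1. Hölder's inequality and the budget give
$$\mathbf E\big[1_FN^{-1/2}\big]\ge\frac{\mathbf P[F]^{3/2}}{\sqrt{\mathbf E[1_FN]}}\ge\frac{1-o(1)}{\sqrt{(1+\gamma|Z|)T}}.$$
By (3) and (4), the limit is at least $\kappa'/\sqrt{1+\gamma|Z|}$. Let $\gamma\to0$ and $\kappa'\to\min_{\mathcal E_u}\kappa(\sigma)$. ∎

**Proof of Theorem 2(ii).** For large $T$, put $T'=T-|Z|(\sqrt T+2)$. The following algorithm makes at most $T$ evaluations.

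1. Evaluate each terminal history $\lceil\sqrt T\rceil$ times, obtaining means $\hat u_0$. Let $\hat{\mathcal E}=\{\sigma:e_{\hat u_0}(\sigma)\le T^{-1/6}\}$.
2. Among distributions $q\ge1/\ln T$ and vectors with $\|b\|\le\ln T$, minimize $\Psi(q,b)=\mathbf E[\max_{\sigma\in\hat{\mathcal E}}e_{\xi_q+b}(\sigma)]$.
3. Evaluate each $z$ another $\lceil T'q(z)\rceil$ times, obtaining fresh means $\hat u$. Output an equilibrium $\hat\sigma$ of $\hat u-b/\sqrt{T'}$.

Let $u'\in U_T$ be the true utilities and put $\zeta=\sqrt{T'}(u'-\hat u)$. Subadditivity gives
$$e_{u'}(\hat\sigma)\le e_{\zeta+b}(\hat\sigma)/\sqrt{T'}.$$
Except with probability smaller than any power of $T$, both $\hat u_0$ and $\hat u$ are within $T^{-1/5}$ of $u'$, and then $\hat\sigma\in\hat{\mathcal E}$. Given the pilot, the coordinates of $\zeta$ are independent centered Gaussians with variances at most those of $\xi_q$. By Jensen's inequality, $\mathbf E[\max_{\hat{\mathcal E}}e_{\zeta+b}\mid\hat u_0]\le\Psi(q,b)$.

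When $\|\hat u_0-u'\|\le T^{-1/5}$, the set $\hat{\mathcal E}$ lies in $\mathcal E^T=\{\sigma:e_u(\sigma)\le2T^{-1/6}\}$. The fixed pair $(q_\alpha,b_\alpha)$ from Lemma 3(ii) is eventually allowed in step 2. Hence, uniformly in $u'$,
$$\sqrt{T'}\,\mathbf E[e_{u'}(\hat\sigma)]\le\mathbf E\Big[\max_{\sigma\in\mathcal E^T}e_{\xi_{q_\alpha}+b_\alpha}(\sigma)\Big]+o(1).$$
The compact sets $\mathcal E^T$ decrease to $\mathcal E_u$. By dominated convergence, the right side has limit at most $\kappa+\alpha$. Let $\alpha\to0$ and apply part (i). ∎

## Appendix B

This appendix proves Theorem 3 and Proposition 1. For $a_j>0$, Hölder's inequality gives
$$\min_{\sum_jq_j\le1}\ \sum_j\frac{a_j}{\sqrt{q_j}}=\Big(\sum_ja_j^{2/3}\Big)^{3/2},\quad\text{attained at }q_j\propto a_j^{2/3}.\tag{5}$$
The same allocation arises for fixed population strata in trial design (Manski and Tetenov 2016). For $C\subseteq Z$, write $M(C)=\sum_{z\in C}\pi^*(z)s(z)$.

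**Lemma 4.** *Let $\mathcal F$ be a set of pairs of one player, and let the sets $C_j\subseteq Z_j$, $j\in\mathcal F$, be disjoint. Then*
$$\Phi(\sigma^*,q)\ge\frac16\sum_{j\in\mathcal F}\frac{(1-\sigma^*(j))M(C_j)}{\sqrt{q(C_j)}},$$
*where terms with $M(C_j)=0$ are omitted.*

**Proof.** Take the player to be player 1, and discard the omitted pairs. For $j\in\mathcal F$, let $\varepsilon_j$ be the sign of $\xi_j=\sum_{z\in C_j}\pi^*(z)\xi(z)$. Let $\varepsilon_j=0$ for all other pairs. Let $X$ have action probabilities
$$\sigma^*(I,a)\Big(1+\tfrac12\Big(\varepsilon_{(I,a)}-\sum_{a'}\sigma^*(I,a')\varepsilon_{(I,a')}\Big)\Big).$$
These are valid probabilities with mean $\sigma^*$, and they are independent across information sets. A history meets each information set at most once, so $\mathbf EX=x^*$.

For $z\in C_j$, the pair $(\xi(z),\varepsilon_j)$ is independent of all other signs. Therefore
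$$\mathbf E\big[\xi(z)\pi^{(X,y^*)}(z)\big]=\tfrac12(1-\sigma^*(j))\,\pi^*(z)\,\mathbf E[\xi(z)\varepsilon_j].$$
Terminal histories outside every $C_j$ contribute zero. Summing gives $\mathbf E[\xi(X,y^*)]=\frac12\sum_j(1-\sigma^*(j))\mathbf E|\xi_j|$. By Cauchy–Schwarz, $\xi_j$ has variance at least $M(C_j)^2/q(C_j)$. Apply Lemma 2 with $Y=y^*$ and use $\frac14\sqrt{2/\pi}>\frac16$. ∎

**Proof of Theorem 3, lower bounds.** For (i), group the pairs by their owner and by the number of that player's earlier decisions. There are at most $2d$ groups, and within each the sets $Z_j$ are disjoint. One group carries at least a $1/(2d)$ fraction of $\sum_j\omega_j^{2/3}$. Lemma 4 and (5) give $\kappa\ge K_s/(6(2d)^{3/2})$.

For (ii) and $j\in J_i$, let $C_j$ contain the terminal histories whose last non-default pair of player $i$ is $j$. For each player these sets are disjoint. Call $j'\in J_i$ a child of $j$ if $j$ is the last non-default pair of player $i$ before $j'$. Then
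$$\pi^*(j)=\pi^*(C_j)+\sum_{j'\text{ child of }j}\pi^*(j').$$
A non-default action has probability at most $1/2$, so each child has $\pi^*(j')\le\pi^*(j)/2$. When $\pi^*(j)>0$, dividing by $\pi^*(j)^{1/3}$ gives
$$\pi^*(j)^{2/3}\le\pi^*(C_j)^{2/3}+2^{-1/3}\sum_{j'\text{ child of }j}\pi^*(j')^{2/3}.$$
Sum over $j$ and use $1-2^{-1/3}>1/5$ to obtain
$$\sum_{j\in J_i}\pi^*(j)^{2/3}\le5\sum_{j\in J_i}\pi^*(C_j)^{2/3}.\tag{6}$$
For one of the players, the left side is at least $K^{2/3}/2$. Lemma 4 and (5) now give $\kappa\ge sK/(12\cdot10^{3/2})\ge sK/400$. Since $\sum_{j\in J_i}\pi^*(C_j)\le1$, the right side of (6) is at most $5(S^*)^{1/3}$. This proves $K^2=O(S^*)$. ∎

**Proof of Theorem 3, upper bounds.** Let $g$ be a standard Gaussian, and let $A$ be a random variable with $|A|\le1$ and $\mathbf E|A|\le p\le1$. Taking $t=\sqrt{2\ln(1/p)}$ gives
$$\mathbf E[Ag]\le tp+\mathbf E(|g|-t)^+\le tp+e^{-t^2/2}\le p\sqrt{3\ln(e/p)}.\tag{7}$$
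We bound the maximum in Lemma 2. The schemes below may vanish at some $z$. Mixing in a vanishing amount of the uniform distribution makes them positive.

For (i), let $q_j\propto\omega_j^{2/3}$ sum to one. Let $q$ be the mixture, with weights $q_j$, of the distributions $\pi^*(z)s(z)/M(Z_j)$ on $Z_j$. Apply (1) at $\sigma^*$ with $x'=X$ and $w=\xi$. The coefficient of $j=(I,a)$ is
$$A_j=(1-\sigma^*(j))X(j)-\sigma^*(j)\big(X(I)-X(j)\big),$$
so $|A_j|\le1$ and $\mathbf E|A_j|\le2x^*(j)(1-\sigma^*(j))$.

If $\omega_j=0$, then $A_j$ or $v_\xi(\sigma^*,j)$ vanishes almost surely, for any scheme. In particular, $\kappa=0$ when there is no mixing. If $\omega_j>0$, then $v_\xi(\sigma^*,j)=\sum_{z\in Z_j}\pi^*(z)\xi(z)/x^*(j)$ has standard deviation at most $M(Z_j)/(x^*(j)\sqrt{q_j})$. By (7), its term has expectation at most $2\sqrt{3\Lambda}\,\omega_j/\sqrt{q_j}$. Sum over both players, halve, and apply (5).

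For (ii), use (2) instead. Terms with $\pi^*(j)=0$ vanish. For the others, $r_j(\xi,y^*)=\pi^{\sigma^*}_{-1}(I)\langle\nu_j,\xi\rangle$, where $\nu_j$ is a difference of two distributions with disjoint supports. Let $q$ be the mixture of the distributions $|\nu_j|/2$ with weights $q_j$. Then $\langle\nu_j,\xi\rangle$ has standard deviation at most $2s/\sqrt{q_j}$.

Put $l_j=\ln(e/\pi^*(j))$. By (7) with $A=X(j)$, the term for $j$ has expectation at most $2s\pi^*(j)\sqrt{3l_j/q_j}$. Summing, halving, and applying (5) gives $\kappa\le\sqrt3\,s\tilde K$.

Finally, the numbers $\mu_j=(\pi^*(j)/K)^{2/3}$ form a distribution. By Jensen's inequality,
$$(\tilde K/K)^2=\Big(\sum_j\mu_jl_j^{1/3}\Big)^3\le\sum_j\mu_jl_j=\ln\frac eK+\frac32\sum_j\mu_j\ln\frac1{\mu_j}\le\ln\frac{eS^{3/2}}K.\qquad∎$$

**Proof of Proposition 1.** (i) Action $a$ has equilibrium probability $\Theta(2^{-a})$, so $\tilde K=O(1)$ and $\kappa=O(1)$.

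Let $\hat\sigma$ be an equilibrium of the unbiased estimate $\hat u$. It converges to $\sigma^*$ in probability, so it is fully mixed with probability tending to 1. In that case both players are indifferent among all actions under $\hat u$, and $e_u(\hat\sigma)=e_{u-\hat u}(\hat\sigma)$. By Fatou's lemma,
$$\liminf\sqrt T\,\mathbf E[e_u(\hat\sigma)]\ge\mathbf E[e_{\xi_q}(\sigma^*)]\ge\tfrac12\mathbf E\max_a\xi_q(a,y^*).$$
The row values $\xi_q(a,y^*)$ are independent and centered. Some row has $q$-mass at most $1/k$, so its value has variance at least $k$. The expected maximum is at least the expected positive part of this value, and hence at least $\sqrt{k/(2\pi)}$.

For the uniform scheme, apply Lemma 4 to row 2. Its probability is between $1/4$ and $1/2$, and its $q$-mass is $1/k$.

(ii) Every action after the first has probability $\Theta(k^{-3/2})$. Thus $K=\Theta(1)$ and $\kappa=O(\sqrt{\ln k})$. Lemma 4, applied to these rows with $q=\pi^*$, gives $\Phi(\sigma^*,\pi^*)\ge\frac1{12}\sum_{a\ge2}\sqrt{x^*(a)}=\Omega(k^{1/4})$. ∎

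## Appendix C

This appendix analyzes Algorithm 1.

**Proof of Theorem 4.** Consider Run(1), and let $w$ be player 1's modified utility. Fix a player $k$, a pair $j=(I,a)\in J_k$, and an iteration $t$, and condition on the past. Write $\pi_j^t=\pi_{-k}^{\sigma^t}(I)$. The probes take place with probability $f=m_j\pi_j^t/n\le1/2$. Summing over $j$ and $t$ gives the stated number of evaluations.

*One update.* Given that the probes take place, let $\mu$ be the mean of $\delta$. Then $r_j^t=\pi_j^t\mu$ is the regret in (2) for player $k$'s modified utility. The bonuses of the two probes differ by at most $\rho$, so $\mathbf E[\delta^2]\le V_j$. Put $v=\theta_j^2V_j=\theta_j\beta_j/3$. Since $\beta_j\le\rho\le\sqrt{V_j}$, we have $v\le1/9$ and $|\theta_j\mu|\le1/3$.

Using $(1+a+a^2/2)^{-1}\le1-a+a^2/2$ for all real $a$, we get
$$\mathbf E[G_j\mid\text{probed}]\le(1+\theta_j\mu+v/2)e^{-v}\le1+\theta_j\mu,$$
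$$\mathbf E[1/G_j\mid\text{probed}]\le(1-\theta_j\mu+v/2)e^{v}\le1-\theta_j\mu+3v=1-\theta_j(\mu-\beta_j).$$
Now $f\theta_j=\pi_j^t/(nc_j)$, and $(1-f)\lambda_j/(1+\lambda_j)\ge\lambda_j/4$ because $\lambda_j\le1$. Therefore
$$\mathbf E[G_j+\lambda_j-1]\le\frac{r_j^t}{nc_j}+\lambda_j,\qquad \mathbf E\Big[\frac1{G_j+\lambda_j}\Big]\le\exp\Big(-\frac{r^t_j-\beta_j\pi^t_j}{nc_j}-\frac{\lambda_j}4\Big).\tag{8}$$
Define
$$W_j=\sum_{t=1}^n\Big(\frac{r^t_j-\beta_j\pi^t_j}{nc_j}+\frac{\lambda_j}4-\ln(G_j^t+\lambda_j)\Big).$$
Iterating the second bound in (8) gives $\mathbf E[e^{W_j}]\le1$.

*Regret of one player.* Let $p$ be any strategy of player $k$, and let $p^t$ be the iterates. Their coordinates are positive, because the entropic projection of a positive vector is positive. Projection does not increase the divergence from $p$, so
$$D(p,p^{t+1})\le D(p,p^t)-\sum_jc_jp_j\ln(G_j^t+\lambda_j)+\sum_jc_jp_j^t(G_j^t+\lambda_j-1).$$
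Since $0\le p_j\le1$, we also have
$$D(p,p^1)\le\sum_jc_j(L_jp_j+e^{-L_j}),\qquad p_jW_j\le L_jp_j+e^{W_j-L_j}.$$
Sum over $t$ and combine these inequalities. For all $p$ simultaneously,
$$\frac1n\sum_{t,j}p_j(r_j^t-\beta_j\pi_j^t)+\sum_jc_jp_j\Big(\frac{n\lambda_j}4-2L_j\Big)\le\sum_jc_je^{-L_j}(1+e^{W_j})+\sum_{t,j}c_jp_j^t(G_j^t+\lambda_j-1).\tag{9}$$
The right side does not depend on $p$. Put $R_k=2\sum_{j\in J_k}c_je^{-L_j}$. By (8), the expectation of the right side is at most
$$R_k+\mathbf E\Big[\frac1n\sum_{t,j}p_j^t\big(r_j^t+n\lambda_jc_j\big)\Big].$$

*Combining the players.* Let $(\bar x,\bar y)$ be the average profile and $\bar w=\frac1n\sum_tw(\sigma^t)$. For player 1 we have $n\lambda_j=8L_j$, and the terms $\beta_j\pi_j^t$ remove exactly the bonus $w-u$. By (2) and (9),
$$\mathbf E\max_xu(x,\bar y)\le\mathbf E\Big[\bar w+\sum_{j\in J_1}8L_jc_j\bar x(j)\Big]+R_1.$$
Player 2 has utility $-w$ and $\lambda_j=0$, so
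$$\mathbf E[\bar w]\le\mathbf E\min_y\Big(w(\bar x,y)+\sum_{j\in J_2}\big(\beta_j\pi^{(\bar x,y)}(j)+2L_jc_jy(j)\big)\Big)+R_2.$$
Together these give
$$\mathbf E\max_xu(x,\bar y)\le\mathbf E\min_y(u+B)(\bar x,y)+R.\tag{10}$$
Replacing $B$ by its maximum proves the bound on $\mathbf E[e_u(\bar\sigma)]$. The right side of (10) is also at most $\operatorname{val}(u+B)+R$. By symmetry, Run(2) returns $\bar x$ with $\mathbf E\min_yu(\bar x,y)\ge\operatorname{val}(u-B)-R$. Subtracting and halving proves the theorem. ∎

**Proof of Corollary 1.** We use balanced sampling, as in Bai et al. (2022) and Fiegel et al. (2023). Let $S_{(I,a)}$ count the acting player's pairs at or below $(I,a)$, and let $S_I=\sum_aS_{(I,a)}$. Choose defaults maximizing $S_{(I,a)}$. Each non-default action at least halves this count, so each player takes at most $\ell$ of them in any history.

Let $\phi$ be the sequence form of the action probabilities $S_{(I,a)}/S_I$. For any strategy $x$, consider the sum of $x(j)/\phi(j)$ over the pairs at or below $I$, with both strategies started at $I$. This sum is at most $S_I$. Indeed, by induction, choosing $a$ yields at most
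$$\frac{S_I}{S_{(I,a)}}\big(1+(S_{(I,a)}-1)\big)=S_I.$$
Hence $\sum_i\sum_{j\in J_i}\pi_i^\sigma(j)/\phi(j)\le S$ for every $\sigma$. In particular, $1/\phi(j)\le S$.

Take $m_j=T\phi(j)/(8\ell)$, $L_j=\ell$, and $\beta_j=\beta=\Delta\sqrt{S\ell/T}$. The sum $\sum_{j\in J_i}\phi(j)\pi^\sigma_{-i}(I)$ is an expected number of non-default actions, so it is at most $\ell$. The two runs therefore make at most $T$ evaluations in expectation.

Also $\rho\le2\ell\beta\le\Delta$, so $c_j\le96\Delta^2\ell/(T\beta\phi(j))$. Since $e^{-\ell}\le1/S$,
$$\max B+R=O\Big(\ell\beta+\frac{\Delta^2\ell^2S}{T\beta}\Big)=O\big(\Delta\sqrt{S\ell^3/T}\big).$$
Apply Theorem 4. ∎

**Proof of Theorem 5.** *Tuning.* Run Corollary 1 with budget $\sqrt T$ to obtain $\sigma^0$. Use its most likely actions as defaults, and put $p_j=\pi^{\sigma^0}(j)$. Call $j=(I,a)\in J_i$ **active** if $p_j\ge1/\ln T$. For active pairs, let $L_j=\ln(e/p_j)$ and $a_j=\Delta_Ip_j\sqrt{L_j}$, and set
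$$T_j=\frac T5\cdot\frac{a_j^{2/3}}{\sum_{j'\text{ active}}a_{j'}^{2/3}},\qquad m_j=\frac{T_j}{\pi^{\sigma^0}_{-i}(I)},\qquad\beta_j=5\Delta_I\sqrt{L_j/T_j}.$$
For all other pairs in $J$, set $L_j=1$, $m_j=T/\ln T$, and $\beta_j=(\ln T)^2/\sqrt T$. Run Algorithm 1 with these parameters.

All estimates below are uniform over the true utilities $u'\in U_T$. Implied constants may depend on the game.

*The pilot.* We have $\mathbf E[e_u(\sigma^0)]=O(T^{-1/4})$. By Markov's inequality and Hoffman's bound, $\sigma^0$ is within $O(T^{-1/8})$ of $\mathcal E_u$ except with probability $O(T^{-1/8})$.

For every outcome of the pilot, $m_j\le T\ln T$ and $\max B+R\le(\ln T)^{O(1)}/\sqrt T$. The exceptional event therefore contributes $o(T)$ to the expected cost and $o(T^{-1/2})$ to the risk. Condition on a pilot outside this event.

For large $T$, the defaults on the equilibrium path are most likely equilibrium actions, and the active pairs are exactly the $j\in J$ with $\pi^*(j)>0$. For these pairs, $\pi_i^\sigma(j)$ and $\pi_{-i}^\sigma(I)$ are determined by $\pi^*$. They are thus constant over $\sigma\in\mathcal E_u$, and their values at $\sigma^0$ converge to these constants.

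*Exploitability.* Since $\rho\to0$, an active pair has
$$c_j=\big(\tfrac35+o(1)\big)\Delta_I\pi^{\sigma^0}_{-i}(I)/\sqrt{L_jT_j}.$$
At any $\sigma\in\mathcal E_u$, its contribution to $B(\sigma)+R$ is therefore at most
$$\Big(5+\frac{24}5+\frac6{5e}+o(1)\Big)\frac{a_j}{\sqrt{T_j}}.$$
An inactive pair has $\pi^\sigma(j)=0$ and $c_j=O(1/(\sqrt T\ln T))$, so it contributes $o(T^{-1/2})$. The constant in parentheses is below $10.25$, and $10.25\sqrt5<23$. Hence
$$\max_{\mathcal E_u}B+R\le\frac{23\big(\sum_{j\text{ active}}a_j^{2/3}\big)^{3/2}+o(1)}{\sqrt T}.$$

Apply Lemma 1(ii) to $f=u'-u\pm B$, with $\eta=O(T^{-1/3})$. By regularity, $(u'-u)(\sigma)$ is constant on $\mathcal E_u$, so
$$\tfrac12\big(\operatorname{val}(u'+B)-\operatorname{val}(u'-B)\big)\le\max_{\mathcal E_u}B+O(T^{-2/3}).$$
Theorem 4 now gives the stated bound, since $p_j\to\pi^*(j)$. Ties among most likely actions do not change the limiting sum.

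*Budget.* By Theorem 4, the average profile $\bar\sigma$ of each run has expected exploitability tending to zero, under $u'$ and hence under $u$. By Hoffman's bound, $\mathbf E[\pi^{\bar\sigma}_{-i}(I)]/\pi^{\sigma^0}_{-i}(I)\to1$ for active pairs. Each run thus makes at most $2T/5+o(T)$ evaluations in expectation. The two runs and the pilot use at most $T$ in total for all large $T$. ∎
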